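# Sharp error bounds for a distributed voltage stability index in radial networks with PQ loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed voltage stability index of Aolaritei, Bolognani and Dörfler replaces the determinant of the reduced power flow Jacobian by the product of its diagonal entries. We study its error in the voltage stability region of a radial network with $n$ buses of nonnegative demand. The known bound is $-\rho\ln(1-\rho)$, where $\rho$ is the spectral radius of the associated Jacobi matrix, and it was conjectured that this can be divided by $n$. We prove the bound $-\frac{\mu}{n}\ln(1-\rho^2)$, where $\mu$ is the matching number of the network without its substation. For every tree with $\mu\ge1$ and every $\rho\in(0,1)$, this is the exact supremum of the error over impedances and demands. The conjecture therefore holds on a tree if and only if $\mu\le1$. For a single feeder, it becomes true after adding $K\rho^2/n$, where $K$ is an explicit function of the impedances alone. For a single feeder of identical lines and $\rho\le1/2$, the worst-case error has exact order $n^{-1/2}$ over all trees, and $(\ln n)/n$ on a path.

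## 1. Introduction

A heavily loaded distribution grid can lose its steady state through voltage collapse, so operators need to know how close they are to this limit. Many criteria rely on the solvability of the power flow equations (Bolognani and Zampieri, 2016) or on the nonsingularity of their Jacobian (Wang et al., 2017). They typically require the data of the whole grid in one place.

Aolaritei et al. (2016) proposed an alternative. Their index VSI is the normalized log-determinant of a reduced Jacobian. Its diagonal approximation VSIA is an average of locally measurable terms. Using an estimate of Ipsen and Lee (2011), they proved

$$\mathrm{VSI}\le \mathrm{VSIA}\le \mathrm{VSI}-\rho\ln(1-\rho). \tag{1}$$

Their simulations showed a much smaller error, and led them to conjecture

$$\mathrm{VSIA}\le \mathrm{VSI}-\tfrac1n\,\rho\ln(1-\rho). \tag{2}$$

The journal version (Aolaritei et al., 2018) extends (1) to nonnegative sending-end flows and leaves (2) open. More recently, Dai (2026) made precise when the reduced Jacobian is an M-matrix, and related its principal submatrices to subtree Jacobians by rank-one corrections. In matrix theory, the bounds of Ostrowski (1937) for diagonally dominant determinants give, after a diagonal scaling, the estimate $-\frac{\lfloor n/2\rfloor}{n}\ln(1-\rho^2)$ for the error.

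Neither this estimate nor (1) uses the structure of the grid, and neither tends to zero as the grid grows. We use that structure, under the original assumption of nonnegative demands, to obtain three results. First, we find the exact worst-case error on every tree, which settles (2). Second, for a single feeder we prove (2) up to an additive term controlled by the impedances. Third, for identical lines and $\rho\le1/2$, we show that this term has the right order in $n$, both on paths and in the worst case over all trees.

Section 2 recalls the model, and Section 3 the stability region and the indices. Section 4 proves the error bounds. Section 5 establishes their tightness and compares them with earlier ones.

## 2. Power distribution network model

Let $G$ be a tree on the buses $\{0,1,\dots,n\}$, rooted at the substation $0$. Bus $j$ has parent $\pi(j)$ and set of children $\delta(j)$. The set $T_j$ consists of $j$ and its descendants, and $j\wedge k$ is the lowest common ancestor of $j$ and $k$. The sets $T_j$ with $j\in\delta(0)$ are the *feeders*. The line $(\pi(j),j)$ is labelled $j$. **In formulas about line $j$, we write $i=\pi(j)$.**

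Impedances and powers are regarded as vectors in $\mathbb R^2$, and inequalities between vectors or matrices are entrywise. Line $j$ has impedance $z_j=(r_j,x_j)>0$, squared current $\ell_j$, sending-end power $S_j$, and receiving-end power $R_j=S_j-\ell_jz_j$. Bus $j$ has squared voltage $v_j$ and demand $s_j$. The sum of the impedances from $0$ to $j$ is $Z_j=(\bar r_j,\bar x_j)$, with $Z_0=0$.

### 2.1 Relaxed branch flow model

An *operating point* is a solution, with $v_0=1$ and $v>0$, of the equations of Baran and Wu (1989):

$$R_j=s_j+\sum_{k\in\delta(j)}S_k,\qquad v_j=v_i-2z_j\cdot S_j+|z_j|^2\ell_j,\qquad v_i\ell_j=|S_j|^2. \tag{3}$$

The *flat solution* has $v=\mathbf 1$ and no flows.

**Assumption 1** (PQ loads). $s_j\ge0$ for $j=1,\dots,n$.

From (3) we get $v_j\ell_j=|R_j|^2$ and $v_i-v_j=z_j\cdot(S_j+R_j)$. Under Assumption 1 it follows that

$$0\le S_k\le R_j,\qquad \ell_k\le\ell_j,\qquad v_k\le v_j\le1\qquad(j\ge1,\ k\in\delta(j)). \tag{4}$$

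## 3. Characterization of voltage stability

### 3.1 Reduced power flow Jacobian

The first two equations of (3) express $S$ and $v$ as affine functions of $\ell$ and $s$. We have $\partial S_j/\partial\ell_k=z_k\mathbb 1_{k\in T_j}$ and

$$g_{jk}:=-\frac{\partial v_j}{\partial\ell_k}=2Z_{j\wedge k}\cdot z_k-|z_k|^2\,\mathbb 1_{j\in T_k}\ \ge0 .$$

In particular $g_{0k}=0$, and $g_{jk}=w_k:=|Z_k|^2-|Z_{\pi(k)}|^2$ for $j\in T_k$. Moreover,

$$g_{jk}-g_{ik}=\begin{cases}2z_j\cdot z_k,&k\in T_j\setminus\{j\},\\ |z_j|^2,&k=j,\\ 0,&k\notin T_j.\end{cases} \tag{5}$$

The *reduced power flow Jacobian* $J$ is the derivative of $(v_i\ell_j-|S_j|^2)_{j=1}^n$ with respect to $\ell$:

$$J_{jk}=v_i\mathbb 1_{j=k}-\ell_jg_{ik}-2S_j\cdot z_k\,\mathbb 1_{k\in T_j}. \tag{6}$$

This is the matrix $\varphi_u'$ of Aolaritei et al. (2016). By (5), its entries also have the receiving-end form used by Dai (2026):

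$$d_j:=J_{jj}=v_j-\ell_jw_j,\qquad -J_{jk}=\ell_jg_{jk}+2R_j\cdot z_k\,\mathbb 1_{k\in T_j}\quad(k\ne j). \tag{7}$$

When all $d_j>0$, we set $D=\operatorname{diag}(d)$ and $B=I-D^{-1}J$, and denote by $\rho$ the spectral radius of $B$. The matrix $B$ has zero diagonal, and it is nonnegative under Assumption 1.

### 3.2 Voltage stability region and indices

*Definition.* The *voltage stability region* is the set of operating points joined to the flat solution by a path of operating points on which Assumption 1 holds and $\det J\ne0$.

The sign condition is imposed along the whole path. As Dai (2026) points out, the continuation argument behind (1) already needs this. The "only if" part of the next lemma is that argument. The converse will certify our examples.

**Lemma 2.** *An operating point satisfying Assumption 1 is in the voltage stability region if and only if all $d_j>0$ and $\rho<1$.*

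*Proof.* Let $A=I-\operatorname{diag}(v_{\pi(j)})^{-1}J$, which is nonnegative by (6). The conditions "$d>0$ and $\rho<1$" and "$\rho(A)<1$" are both equivalent to the existence of $y>0$ with $Jy>0$ (Berman and Plemmons, 1994, Ch. 6).

At the flat solution $A=0$. By the Perron–Frobenius theorem, $\rho(A)=1$ forces $\det J=0$. Hence $\rho(A)<1$ throughout the region.

Conversely, suppose $Ay<y$ for some $y>0$ at a point with squared currents $\ell^*$. Scale the demands by $\tau\in[0,1]$ and put $\Phi_j(\tau,\ell)=|S_j|^2/v_i$, with $S$ and $v$ the affine functions above. On $[0,1]\times[0,\ell^*]$, the function $S$ is nonnegative and nondecreasing, while $v$ is positive and nonincreasing. Thus $\Phi(\tau,\cdot)$ maps the box $[0,\ell^*]$ into itself, and $0\le\partial_\ell\Phi\le A$.

It is therefore a contraction in the $y$-weighted maximum norm, uniformly in $\tau$. Its fixed point moves continuously from $0$ to $\ell^*$. Along this path the Jacobian equals $\operatorname{diag}(v_{\pi(j)})(I-\partial_\ell\Phi)$, which is nonsingular. ∎

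The two indices are $\mathrm{VSI}=\frac1n\ln\det J$ and $\mathrm{VSIA}=\frac1n\sum_j\ln d_j$. In the voltage stability region,

$$n(\mathrm{VSIA}-\mathrm{VSI})=-\ln\det(I-B)=\sum_{m\ge2}\frac{\operatorname{Trace}B^m}{m}\ \ge0. \tag{8}$$

## 4. Voltage stability analysis

We fix a point of the voltage stability region, and write $\alpha_j=\ell_j/d_j$ and $b_j=\alpha_jw_j$.

### 4.1 Mathematical preliminaries

Sets used as subscripts select subvectors and submatrices. Thus $B_X$ is a principal submatrix and $g_{jX}$ is a row vector. Let $0\le t<1/\rho$, where $1/0=\infty$. Since $\rho(B_X)\le\rho$,

$$\Delta_X(t):=\det(I-tB_X)>0 .$$

We put $\Delta_\emptyset=1$ and $\Delta=\Delta_{\{1,\dots,n\}}$.

*Definition.* A *positive series of order $m$* is a power series in $t$ that converges on $[0,1/\rho)$, has nonnegative coefficients, and has no term of degree below $m$.

For example, the entries of $(I-tB_X)^{-1}$ are positive series of order 0, and $-\ln\Delta_X$ is a positive series of order 2.

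**Lemma 3.** *If $Q$ is a positive series of order 2 and $Q(t)\le C$ for $1\le t<1/\rho$, then $Q(1)\le C\rho^2$.*

*Proof.* We have $Q(1)\le Q(t)/t^2\le C/t^2$. Let $t\to1/\rho$. ∎

The tree enters through the following consequence of (5) and (7):

$$B_{mk}=\alpha_mg_{jk}=\alpha_mg_{ik}\qquad(m\in T_j,\ k\notin T_j). \tag{9}$$

In particular, $B$ is block diagonal with one block per feeder. For a bus $a$ and a set $Y$ of load buses, define

$$M^a_Y=I-tB_Y+t\,\alpha_Y\,g_{aY}.$$

At $t=1$ this is, up to row scaling, the type of rank-one correction used by Dai (2026, Eq. (25)).

**Lemma 4.** *Let $j\in Y\subseteq T_j$, and let $Y_k=Y\cap T_k$ for $k\in\delta(j)$. With the index $j$ listed first,*

$$M^j_Y=\begin{pmatrix}1+tb_j&-t\,e\\ 0&\bigoplus_{k\in\delta(j)}M^j_{Y_k}\end{pmatrix},\qquad e_m=\frac{2R_j\cdot z_m}{d_j}\ge0 .$$

*Proof.* The first row follows from (7). By (9) applied to $T_k$, the rows in $Y_k$ vanish outside the columns in $Y_k$. ∎

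### 4.2 Determinant factorizations

The matrix $B$ is in general dense within each feeder. Nevertheless, splitting the network at one bus costs at most one factor $1-\rho^2$, whatever the degree of that bus.

**Lemma 5.** *For $X\subseteq\{1,\dots,n\}$ and $j\in X$,*

$$\Delta_X(1)\ \ge\ (1-\rho^2)\,\Delta_{X\setminus T_j}(1)\prod_{k\in\delta(j)}\Delta_{X\cap T_k}(1).$$

*Proof.* Put $X_0=X\setminus T_j$, $Y=X\cap T_j$ and $Y_k=X\cap T_k$. Sums and products over $k$ run over $\delta(j)$. By (9), $B_{YX_0}=\alpha_Yg_{jX_0}$. The Schur complement of $I-tB_{X_0}$ in $I-tB_X$ is therefore

$$M^j_Y-t\alpha_Y(g_{jY}+f),\qquad f=t\,g_{jX_0}(I-tB_{X_0})^{-1}B_{X_0Y}. \tag{10}$$

Define $\eta_k=t(I-tB_{Y_k})^{-1}\alpha_{Y_k}$ and the scalars

$$\theta_k=g_{jY_k}\eta_k,\qquad \psi_k=f_{Y_k}\eta_k,\qquad \chi_k=t\,e_{Y_k}\eta_k .$$

These scalars are zero if $Y_k$ is empty, and $f=0$ if $X_0$ is empty. The $\theta_k$ and the entries of $f$ are positive series of order 1. The $\psi_k$ and $\chi_k$ are positive series of order 2. Let $\Pi=\prod_k(1+\theta_k)$ and $\Pi_k=\prod_{k'\ne k}(1+\theta_{k'})$.

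We have $M^j_{Y_k}\eta_k=(1+\theta_k)\,t\alpha_{Y_k}$, and the matrix determinant lemma gives $\det M^j_{Y_k}=(1+\theta_k)\Delta_{Y_k}$. By Lemma 4,

$$\det M^j_Y=(1+tb_j)\,\Pi\prod_k\Delta_{Y_k}.$$

Also by Lemma 4, the vector $(M_Y^j)^{-1}t\alpha_Y$ equals $\eta_k/(1+\theta_k)$ on $Y_k$, and its entry $j$ is

$$\frac1{1+tb_j}\Big(t\alpha_j+\sum_k\frac{\chi_k}{1+\theta_k}\Big).$$

Applying the matrix determinant lemma to (10), we obtain

$$\frac{\Delta_X}{\Delta_{X_0}\prod_k\Delta_{Y_k}}=(1+tb_j)\Big(\Pi-\sum_k(\theta_k+\psi_k)\Pi_k\Big)-(w_j+f_j)\Big(t\alpha_j\Pi+\sum_k\chi_k\Pi_k\Big).$$

The terms $tb_j\Pi$ and $-tw_j\alpha_j\Pi$ cancel. After expanding $\Pi-\sum_k\theta_k\Pi_k$ in monomials, the right-hand side becomes $1-Q$, where

$$Q=\sum_{\substack{W\subseteq\delta(j)\\|W|\ge2}}(|W|-1)\prod_{k\in W}\theta_k+t\alpha_jf_j\Pi+\sum_k\Pi_k\big[tb_j\theta_k+(1+tb_j)\psi_k+(w_j+f_j)\chi_k\big].$$

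Every term of $Q$ is a positive series of order 2. Since $1-Q$ is a ratio of positive determinants, $Q<1$ on $[0,1/\rho)$. Lemma 3 gives $Q(1)\le\rho^2$. ∎

The second factorization is exact. Define

$$y=t(I-tB)^{-1}\alpha\ge0,\qquad u_j=1+\sum_kg_{jk}y_k\quad(j=0,\dots,n). \tag{11}$$

At $t=1$, $u_j$ is the sensitivity $\partial v_j/\partial v_0$. The next lemma expresses the determinant through these responses, in the spirit of the formula of Gel'fand and Yaglom (1960).

**Lemma 6.** $\displaystyle\Delta(t)=\prod_{j=1}^n(1+tb_j)\,\frac{u_{\pi(j)}}{u_j}$.

*Proof.* Fix $j$ and put $T=T_j$ and $\eta=t(I-tB_T)^{-1}\alpha_T$. By (9), the rows in $T$ of $(I-tB)y=t\alpha$ give $y_T=\gamma\eta$, where $\gamma=1+\sum_{k\notin T}g_{ik}y_k$. For $a\in\{i,j\}$, (5) and the matrix determinant lemma yield

$$u_a=\gamma(1+g_{aT}\eta),\qquad \det M^a_T=\Delta_T\,(1+g_{aT}\eta).$$

Together with Lemma 4, this shows that

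$$\det M^i_{T_j}=\frac{u_i}{u_j}\det M^j_{T_j}=\frac{u_i}{u_j}(1+tb_j)\prod_{k\in\delta(j)}\det M^j_{T_k}.$$

Since $g_{0k}=0$, we have $\Delta=\prod_{j\in\delta(0)}\det M^0_{T_j}$. Iterating down to the leaves proves the formula. ∎

### 4.3 Approximation error

Let $\mu$ be the *matching number* of the forest $G-0$. It is the largest number of lines that avoid the substation and have pairwise no common bus.

For a single feeder, that is, when $\delta(0)=\{1\}$, define

$$\lambda_j=\max\Big\{\frac{r_j}{r_1},\frac{x_j}{x_1}\Big\},\qquad \Lambda=\sum_{j=1}^n\lambda_j,\qquad \kappa_j=\max\Big\{\frac{\bar r_j}{\bar r_i},\frac{\bar x_j}{\bar x_i}\Big\}\quad(j\ge2),$$

and

$$K=\ln(2\Lambda)+\min\Big\{\sqrt\Lambda,\ \sum_{j\ge2}\ln\kappa_j\Big\}.$$

Neither $\mu$ nor $K$ depends on the demands. We can now state the main result.

**Theorem 7.** *In the voltage stability region of a radial network with $n$ PQ loads, the following hold.*

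*i) For every tree,*

$$\mathrm{VSI}\le\mathrm{VSIA}\le\mathrm{VSI}-\frac\mu n\ln(1-\rho^2).$$

*ii) For a single feeder, with arbitrary branching below bus 1,*

$$\mathrm{VSIA}\le\mathrm{VSI}-\frac1n\ln(1-\rho^2)+\frac{K\rho^2}{n}.$$

*Proof.* *i)* The first inequality is (8). By König's theorem, the forest $G-0$ has a set of $\mu$ buses that meets all its edges. Start from the factorization of $\Delta(1)$ over the feeders, and delete these buses one at a time.

If $j$ is deleted from the current component $X$, the new components are the nonempty sets among $X\setminus T_j$ and $X\cap T_k$, $k\in\delta(j)$. Lemma 5 thus applies at each deletion. The final components are single buses, whose determinants equal 1. Hence $\Delta(1)\ge(1-\rho^2)^\mu$, and (8) gives the claim.

*ii)* The case $n=1$ is trivial. Let $X=\{2,\dots,n\}$, fix $1\le t<1/\rho$, and take $y$ and $u$ from (11).

*Step 1: removing the first line.* We have $\Delta=(1-\beta)\Delta_X$, where

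$$\beta=t^2B_{1X}(I-tB_X)^{-1}B_{X1}.$$

This is a positive series of order 2 and is smaller than 1, so $\beta(1)\le\rho^2$. By (8) and Lemma 3, it remains to show that $-\ln\Delta_X(t)\le K$.

Put $\sigma_j=\sum_{k\in T_j}y_kz_k$ and $\sigma_j'=\sum_{k\in\delta(j)}\sigma_k$, so that $0\le\sigma'_j\le\sigma_j$. By (5),

$$u_j-u_i=z_j\cdot(\sigma_j+\sigma_j'). \tag{12}$$

In particular $u_1=1+w_1y_1+F$, with $F=2z_1\cdot\sigma_1'$. Let $U=F/(1+w_1y_1)$.

Since $B_{X1}=w_1\alpha_X$, we have $y_X=(1+w_1y_1)\,t(I-tB_X)^{-1}\alpha_X$. The first row of $(I-tB)y=t\alpha$ then gives $w_1y_1=tb_1+(1+w_1y_1)\beta$, that is,

$$1-\beta=\frac{1+tb_1}{1+w_1y_1}.$$

Substituting into Lemma 6 and using $b_j\ge0$, we get

$$-\ln\Delta_X(t)\le\ln(1+U)+\sum_{j\ge2}\ln\frac{u_j}{u_i}. \tag{13}$$

*Step 2: the sum in (13).* Let $j\ge2$. Adding (12) along the path from $0$ to $i$ gives $u_i\ge2Z_i\cdot\sigma_j$. Since $z_j\le(\kappa_j-1)Z_i$,

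$$0\le u_j-u_i\le2z_j\cdot\sigma_j\le(\kappa_j-1)u_i .$$

The sum is therefore at most $\sum_{j\ge2}\ln\kappa_j$.

For the other bound we use a discrete form of the logarithmic energy estimate for supersolutions (cf. Moser, 1961). Put $F_j=2z_1\cdot\sigma_j$ for $j\ge2$. Then

$$u_j-u_i\le\lambda_jF_j,\qquad \sum_{k\in\delta(j)}F_k\le F_j,\qquad \sum_{k\in\delta(1)}F_k=F.$$

The inequality $(\ln\xi)^2\le(\xi-1)^2/\xi$, valid for $\xi\ge1$, now gives

$$\sum_{j\ge2}\frac1{\lambda_j}\Big(\ln\frac{u_j}{u_i}\Big)^2\le\sum_{j\ge2}F_j\Big(\frac1{u_i}-\frac1{u_j}\Big)=\frac F{u_1}+\sum_{j\ge2}\frac{\sum_{k\in\delta(j)}F_k-F_j}{u_j}\le1 .$$

By the Cauchy–Schwarz inequality, the sum in (13) is at most $\sqrt\Lambda$.

*Step 3: $1+U\le2\Lambda$.* Let $\omega=1-1/t\in[0,1)$. The definition of $y$ reads $Jy-\ell=\omega Dy$. For $j\ge1$ and $k\in\delta(j)$, write row $k$ using (6) and row $j$ using (7). By (4),

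$$(v_j-\omega d_k)y_k=\ell_ku_j+2S_k\cdot\sigma_k\le\ell_ju_j+2R_j\cdot\sigma_j'=(v_j-\omega d_j)y_j .$$

Since $v_k\le v_j$, the numbers $\tilde y_j=(1-\omega d_j/v_j)y_j$ satisfy $\tilde y_k\le\tilde y_j$. As $0<d_k\le v_k$ for every $k$, we conclude that

$$y_k\le t\tilde y_k\le t\tilde y_1=\frac{d_1+t\ell_1w_1}{v_1}\,y_1\le(1+tb_1)y_1 .$$

Now $F=2\sum_{k\ge2}(z_1\cdot z_k)y_k$ and $z_1\cdot z_k\le\lambda_kw_1$. Therefore

$$U\le2(\Lambda-1)(1+tb_1). \tag{14}$$

By (7), $B_{1k}\ge2\alpha_1z_1\cdot z_k$ for $k\ge2$. Hence $y_1\ge t\alpha_1F$, which gives $tb_1U\le1$. Multiplying (14) by $U$ yields $U^2\le2(\Lambda-1)(U+1)$. Thus $U-1\le2(\Lambda-1)$, as claimed.

Steps 2 and 3 bound the right-hand side of (13) by $K$. ∎

For several feeders, ii) can be applied to each diagonal block of $B$, and the resulting bounds on (8) add up.

**Remark 8** (Generation). Part i) extends to demands of either sign, with a modified spectral radius. Suppose $d>0$, and let $\bar B$ be obtained from $B$ by replacing $R_j\cdot z_k$ in (7) by its absolute value. If $\bar\rho=\rho(\bar B)<1$, then

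$$|\mathrm{VSIA}-\mathrm{VSI}|\le-\frac\mu n\ln(1-\bar\rho^2).$$

Indeed, $\bar B$ is nonnegative and satisfies (9) and Lemma 4, with $|e_m|$ in place of $e_m$. The proofs of Lemma 5 and of i) therefore give $\det(I-\bar B)\ge(1-\bar\rho^2)^\mu$. The claim follows from the series in (8) and the standard comparison $|\operatorname{Trace}B^m|\le\operatorname{Trace}\bar B^m$.

If all receiving-end flows are nonnegative, then $\bar\rho=\rho$. Under the sending-end assumption of Aolaritei et al. (2018) alone, we claim the bound only with $\bar\rho$.

## 5. Tightness and comparison

All our examples have the following form. Fix a unit vector $\nu>0$ in $\mathbb R^2$. Choose voltage magnitudes $V_j>0$ with $V_0=1$, current magnitudes $c_j\ge\sum_{k\in\delta(j)}c_k$, and impedance magnitudes $\zeta_j>0$ such that $V_i-V_j=\zeta_jc_j$. Then

$$z_j=\zeta_j\nu,\qquad v_j=V_j^2,\qquad \ell_j=c_j^2,\qquad S_j=V_ic_j\nu$$

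solve (3) with demands $s_j=V_j\big(c_j-\sum_{k\in\delta(j)}c_k\big)\nu\ge0$. By (6), for $k\ne j$,

$$d_j=V_i^2-2\zeta_jc_j(V_i+c_j|Z_i|),\qquad -J_{jk}=\begin{cases}2\zeta_kc_j(V_i+c_j|Z_i|),&k\in T_j,\\ c_j^2g_{jk},&k\notin T_j,\end{cases} \tag{15}$$

where $g_{jk}\le2\zeta_k|Z_{j\wedge k}|$.

### 5.1 The worst case on a given tree

**Theorem 9.** *Fix a tree with $\mu\ge1$ and a number $\rho_0\in(0,1)$. Over all positive impedances and all points of the voltage stability region with $\rho=\rho_0$,*

$$\sup\,(\mathrm{VSIA}-\mathrm{VSI})=-\frac\mu n\ln(1-\rho_0^2).$$

*The supremum is unchanged if the demands must be strictly positive and all lines have a prescribed common $r/x$ ratio.*

*Proof.* The upper bound is Theorem 7. For the lower bound, partition the load buses into blocks: the $\mu$ parent–child pairs of a maximum matching, and singletons. Let $h(j)$ be the depth of the top bus of the block containing $j$. Along a path away from the root, $h$ increases strictly whenever the block changes.

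Let $0<a<a^*=(3-\sqrt5)/2$ and $\varepsilon>0$. Set $c_j=\varepsilon^{h(j)}/2$ if $j$ is the child in a pair, and $c_j=\varepsilon^{h(j)}$ otherwise. Set $V_j=(1-a)V_i$ and $\zeta_j=aV_i/c_j$. For small $\varepsilon$ all demands are strictly positive. Both $\zeta_j$ and $|Z_j|$ are $O(\varepsilon^{-h(j)})$. All limits below are for $\varepsilon\to0$, and are locally uniform in $a$.

If $j$ is the top bus of a block, then $c_j|Z_i|\to0$, so $d_j\to(1-2a)V_i^2>0$. If $j$ is paired with its child $k$, then (15) gives

$$d_k\to(1-3a+a^2)V_iV_j>0,\qquad -J_{jk}\to4aV_iV_j,\qquad -J_{kj}\to\tfrac14a^2V_i^2 .$$

Consequently,

$$B_{jk}B_{kj}\to\phi(a):=\frac{a^3}{(1-2a)(1-3a+a^2)} .$$

Entries of $B$ between different feeders vanish. Within a feeder, (15) gives $B_{jk}=O(\varepsilon^{2h(j)-h(k)-h(j\wedge k)})$. Apply the diagonal similarity that multiplies $B_{jk}$ by $\varepsilon^{3(h(k)-h(j))/2}$. It leaves each block unchanged, and the new entries are

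$$O\big(\varepsilon^{(h(j)+h(k))/2-h(j\wedge k)}\big).$$

The exponent is positive unless $j$ and $k$ lie in the same block. The transformed matrix therefore converges to a block diagonal matrix, with eigenvalues $\pm\sqrt{\phi(a)}$ for each pair and $0$ for each singleton.

The function $\phi$ increases strictly from $0$ to $\infty$ on $(0,a^*)$. Let $\phi(a_0)=\rho_0^2$. By continuity of the spectral radius and the intermediate value theorem, there are values $a_\varepsilon\to a_0$ for which $\rho=\rho_0$ exactly. By Lemma 2, the corresponding points are in the voltage stability region. Along them, $\det(I-B)\to(1-\rho_0^2)^\mu$. ∎

**Corollary 10.** *On a given tree, conjecture (2) holds for all positive impedances and throughout the voltage stability region if and only if $\mu\le1$. If $\mu\ge2$, it has counterexamples for every $\rho\in(0,1)$.*

*Proof.* For $0<\rho<1$,

$$\sum_{k\ge1}\frac{\rho^{2k}}k\ \le\ \sum_{k\ge1}\frac{\rho^{k+1}}k=\sum_{k\ge1}\rho^{2k}\Big(\frac1{2k-1}+\frac\rho{2k}\Big)\ <\ 2\sum_{k\ge1}\frac{\rho^{2k}}k .$$

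In other words,

$$-\ln(1-\rho^2)\le-\rho\ln(1-\rho)<-2\ln(1-\rho^2). \tag{16}$$

Now apply Theorems 7 and 9. ∎

In particular, (2) already fails on a path of four lines.

### 5.2 Feeders of identical lines

The examples above use impedances of very different sizes. In a single feeder of identical lines, $\Lambda=n$, so $K\le\sqrt n+\ln(2n)$. On a path, $\prod_{j\ge2}\kappa_j=n$, so $K\le\ln(2n^2)$. Both orders are attained.

**Theorem 11.** *Consider single feeders of $n\ge5$ identical lines, and points of the voltage stability region with $\rho\le1/2$.*

*i) On the path, some such point has $\mathrm{VSIA}-\mathrm{VSI}\ge\dfrac{\ln n-2}{864\,n}$.*

*ii) On some tree, some such point has $\mathrm{VSIA}-\mathrm{VSI}\ge\dfrac{\lfloor\sqrt{n-1}\rfloor}{2000\,n}$.*

*Hence, as $n\to\infty$, the worst-case error in this class is $\Theta((\ln n)/n)$ on paths and $\Theta(n^{-1/2})$ over all trees.*

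*Proof.* Rescaling the currents reduces the problem to $\zeta_j=1$. By (8), $n(\mathrm{VSIA}-\mathrm{VSI})\ge\sum_{j<k}B_{jk}B_{kj}$. In both examples, membership in the stability region follows from Lemma 2.

*i)* Take $a=1/12$ and $c_j=aV_{j-1}/j$. The voltages are positive and the currents decrease. By (15), $1-2a\le d_j/v_{j-1}\le1$, and

$$\frac{2a}j\le\frac{-J_{jk}}{v_{j-1}}\le\frac{2a(1+a)}j\quad(k>j),\qquad \frac{-J_{jk}}{v_{j-1}}=\frac{a^2(2k-1)}{j^2}\quad(k<j).$$

Apply $B$ to the positive vector $(k^{-3/2})_k$. Since $\sum_{k>j}k^{-3/2}\le2/\sqrt j$ and $\sum_{k<j}(2k-1)k^{-3/2}\le4\sqrt j$, we obtain

$$\rho\le\frac{4a(1+a)+4a^2}{1-2a}=\frac7{15}.$$

Moreover,

$$\sum_{j<k}B_{jk}B_{kj}\ge2a^3\sum_{k=1}^n\frac{k-1}{k^2}\ge\frac{\ln n-2}{864}.$$

*ii)* Let $m=\lfloor\sqrt{n-1}\rfloor\ge2$ and $a=1/10$. Attach to bus 1 a total of $m$ chains of $m$ lines each. Put $c_1=a$, and $c_j=a/m$ on the chains. Attach any remaining lines to bus 1 with zero current. Their rows in $B$ vanish, so they can be ignored.

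We have $V_j\ge0.8$ and $V_i+c_j|Z_i|\le1$, and therefore $0.54\le d_j\le1$. Consider the weighted row sums $\sum_{k\ne j}|J_{jk}|\ell_k/\ell_j$. For $j=1$ the sum is $2a$. For $j$ in a chain, the contributions are at most:

- $2a$ from the descendants of $j$;
- $a^2$ from its ancestors in the chain;
- $a^2$ from line 1;
- $2a^2$ from the other chains.

Hence $\rho\le0.24/0.54<1/2$.

If $j$ is the $q$-th line of a chain and $k$ lies below it, then $B_{jk}\ge1.6\,a/m$ and $B_{kj}\ge(2q+1)a^2/m^2$. Since $\sum_{1\le q<q'\le m}(2q+1)=\sum_{q'=1}^m(q'^2-1)\ge m^3/3$, the $m$ chains give

$$\sum_{j<k}B_{jk}B_{kj}\ge\frac{1.6\,a^3m}{3}>\frac m{2000}.$$

The upper bounds of the same orders follow from Theorem 7 ii). ∎

### 5.3 Comparison of the error bounds

By (16) and $\mu\le n/2$, the error bound of Theorem 7 i) is always at most half of the one in (1). The table compares the bounds for a single feeder of identical lines, with $L=-\ln(1-\rho^2)$.

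| Result | Bound on $\mathrm{VSIA}-\mathrm{VSI}$ | $n=1000$, $\rho=0.9$ |
|---|---|---|
| Aolaritei et al. (2016, 2018) | $-\rho\ln(1-\rho)$ | 2.072 |
| From Ostrowski (1937) | $\lfloor n/2\rfloor L/n$ | 0.830 |
| Theorem 7 ii), any tree | $\big(L+\rho^2(\sqrt n+\ln 2n)\big)/n$ | 0.033 |
| Theorem 7 ii), path | $\big(L+\rho^2\ln(2n^2)\big)/n$ | 0.013 |

Theorem 7 ii) also shows that (2) has the correct leading term near collapse. Since $\rho$ is an eigenvalue of $B$, we have $\det(I-B)\le2^{n-1}(1-\rho)$. For a single feeder with fixed impedances, it follows that

$$\mathrm{VSIA}-\mathrm{VSI}=-\tfrac1n\ln(1-\rho)+O(1)$$

along any sequence in the voltage stability region with $\rho\to1$.

## 6. Conclusions

For radial networks with nonnegative demands, the matching number determines the worst-case error of the distributed voltage stability index at each value of $\rho$. The conjectured $1/n$ bound fails on every tree with matching number at least two. On a single feeder it holds up to the term $K\rho^2/n$, where $K$ can be computed once from the line data. Two questions remain:

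- What is the smallest valid constant $K$ for given impedances?
- Does an analogue of Theorem 7 ii) hold with generation, where the monotonicity (4) is lost?
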